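\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{mdframed}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\fD{\mathfrak{D}}
\def\fR{\mathfrak{R}}
\def\hp{\hat{p}}
\def\tR{\tilde{R}}
\def\Id{\mathrm{Id}}
\def\ipm{\mathrm{IPM}}
\def\mmd{\mathrm{MMD}}
\def\pdim{\mathrm{Pdim}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thmlem}{Lemma}
\newtheorem{thmcol}{Corollary}
\newtheorem{thmthm}{Theorem}
\newtheorem{thmasmp}{Assumption}
\theoremstyle{definition}
\newtheorem{thmrem}{Remark}
\newtheorem{thmdef}{Definition}
\mdfsetup{innerbottommargin=.8em,innertopmargin=.3em}

\title{Generalization Bounds for Potential Outcomes without a Capacity Assumption,
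and the Minimax Rate for Every Propensity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor of a potential outcome is fitted to one treatment group but used on the whole population. Johansson, Shalit, Kallus and Sontag bounded its risk when the conditional losses lie in a ball of a reproducing kernel Hilbert space and the hypothesis class has finite pseudo-dimension $d$. We show that the second condition can be removed. After a correction that is linear in the outcomes, the re-weighted empirical risk is uniformly accurate over any class that satisfies the first condition. For sample weights $w$ and a ball of radius $B$, the complexity term of order $(d\log n/n)^{3/8}$ becomes $\min\{\sqrt d\,\|w\|_2,\sqrt B\,\|w\|_{4/3}\}$, and the additive noise variance disappears. With $d=\infty$ and weights of bounded variance, this term is of order $n^{-1/4}$ for every bounded kernel. A refinement gives $n^{-1/2}$, up to logarithms, for the Gaussian kernel. The bound extends to learned representations that are not invertible. For $d\ge B^2\ge 25$, minimizing it attains the minimax rate over kernels and hypothesis classes, up to absolute constants, at every sample size and for every propensity score. The propensity score may be unknown, and overlap may fail.
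\end{abstract}

\section{Introduction}

Decisions about individual patients are increasingly informed by flexible models fitted to medical records. Two things make the error of such a model hard to assess. The patients who received a treatment differ from the population in which the model will be used, and a flexible model can fit the noise in their outcomes. Generalization bounds usually charge for the two separately, with a distance between distributions for the first and the capacity of the model class for the second.

The main theorem of \citet[Theorem~1]{jsks} has this form. It assumes that the conditional expected loss $\ell_f$ of a hypothesis $f\in\cH$ has norm at most $B$ in a reproducing kernel Hilbert space (RKHS). Suppressing the confidence level and the second moment of the weights, it bounds the population risk by
\begin{equation}\label{eq:old}
R(f)\;\le\;\hat R^w(f)+B\cdot\mmd+O\Big(\big(d\log n/n\big)^{3/8}\Big)+\sigma_Y^2~.
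\end{equation}
Here $\hat R^w$ is the re-weighted empirical risk, $\mmd$ is the maximum mean discrepancy between the re-weighted treatment group and the full sample, $d$ is the pseudo-dimension of $\cH$, and $\sigma_Y^2$ is the noise variance. The exponent $3/8$ is known not to be optimal. Standard tools replace the third term by $\sqrt{d/n}$, or by a Rademacher complexity. All of these versions are vacuous for a class that can interpolate the sample.

Is it necessary to restrict both the losses and the hypotheses? We show that it is not. The assumption on the losses, introduced to control the shift between groups, also suffices to control overfitting. The empirical risk itself can be badly misleading under this assumption alone, but there is a corrected version $\tR$ for which, at fixed confidence, for $B\ge1$ and for all $f\in\cH$ at once,
\begin{equation}\label{eq:new}
|R(f)-\tR(f)|\;\le\;B\cdot\mmd+O\Big(\min\big\{\sqrt d\,\|w\|_2,\ \sqrt B\,\|w\|_{4/3}\big\}+B/\sqrt n\Big)~.
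\end{equation}
The weights are scaled so that uniform weights on $n$ units equal $1/n$, in which case $\|w\|_{4/3}=n^{-1/4}$. The first entry of the minimum is the standard improvement of \eqref{eq:old}. The second is new, and does not involve $\cH$. It comes from a general principle (Theorem~\ref{thm:main}): estimating the weighted risks of all hypotheses costs no more than linearly denoising a single function from the loss class.

We then ask how far such bounds can be improved. Let $\eta(x)$ be the probability of receiving the treatment in context $x$. For $d\ge B^2\ge25$, the best achievable error, in the worst case over kernels and hypothesis classes, is within absolute constants of
\begin{equation}\label{eq:rate}
\Delta_n(\eta):=\sup\Big\{\E[\gamma(X)]\;:\;0\le\gamma\le1,\quad n\,\E[\eta\gamma^2]\le d,\quad n\,\E[\eta\gamma^4]\le B^2\Big\}~.
\end{equation}
This holds for every $n$ and every $\eta$, and weights that minimize our bound attain it without knowledge of $\eta$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

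\subsection*{Notation and terminology}
Products and powers of vectors are taken coordinatewise. We write $\preceq$ for the positive semidefinite order, $\Id$ for the identity matrix and $\|\cdot\|_F$ for the Frobenius norm. The vector $\sigma$ consists of independent uniform signs, and $c$ is an absolute constant that may change between occurrences. Kernels satisfy $k(x,x)\le1$, and $\|\cdot\|_k$ is the RKHS norm. For finite measures $q,q'$, the integral probability metric of a function class $\cL$ is $\ipm_\cL(q,q')=\sup_{\ell\in\cL}|\int\ell\,dq-\int\ell\,dq'|$. For the unit ball of an RKHS it is written $\mmd_k$. As is customary, suprema and selected minimizers are taken to be measurable.

\section{Potential outcomes and their risk}\label{sec:setting}

Each unit has a context $X\in\cX$ with law $p$, a treatment $T\in\{0,1\}$ and bounded potential outcomes, scaled so that $Y(0),Y(1)\in[-1,1]$. We observe $n$ independent copies $(x_i,t_i,y_i)$ of $(X,T,Y(T))$ and call $(x_i,t_i)_{i\le n}$ the \emph{design}. With $\mu_t(x)=\E[Y(t)\mid X=x]$, the conditional average treatment effect (CATE) is $\tau=\mu_1-\mu_0$.

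We fix one treatment $t$ and write $\mu=\mu_t$, $\eta(x)=\Pr(T=t\mid X=x)$ and $I=\{i:t_i=t\}$. Let $\cH$ be a class of functions $\cX\to[-1,1]$, which need not contain $\mu$. Its pseudo-dimension is denoted $\pdim(\cH)$. The pointwise loss and the marginal risk of $f\in\cH$ are
$$
\ell_f(x)=\E\big[(Y(t)-f(x))^2\mid X=x\big]\in[0,4],\qquad R(f)=\E[\ell_f(X)]~.
$$
For weights $w\in\bbR_+^I$, which need not sum to one, let
$$
\hp=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad \hp^w=\sum_{i\in I}w_i\delta_{x_i},\qquad \hat R^w(f)=\sum_{i\in I}w_i\,(y_i-f(x_i))^2~.
$$

\subsection{Assumptions}

\begin{thmasmp}[Ignorability]\label{asmp:ign}
Given $X$, the outcome $Y(t)$ is independent of $T$.
\end{thmasmp}

\begin{thmasmp}[Loss class]\label{asmp:loss}
A known class $\cL$ of functions $\cX\to[0,4]$ contains $\ell_f$ for every $f\in\cH$.
\end{thmasmp}

The main example is $\cL_{k,B}=\{\ell:0\le\ell\le4,\ \|\ell\|_k\le B\}$, for which $\ipm_\cL\le B\cdot\mmd_k$. This is the setting of Theorem~1 of \citet{jsks} and of the remark that follows it, where $\cL$ covers the losses of the hypotheses in $\cH$. Assumption~\ref{asmp:loss} is a substantive restriction on $\cH$ and the outcome distribution together. We do not assume overlap, so $\eta$ may vanish on a set of positive probability.

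\section{Related work}

\paragraph{Bounds for causal regression}
Bounds based on integral probability metrics were given by \citet{shalit}, and were combined with sample weights by \citet{jsks} and \citet{assaad}. \citet{csillag} use a $\chi^2$ change of measure instead, and \citet{liang} treat multiple treatments. These works refine or extend the term that measures shift. Our subject is the term that measures capacity.

\paragraph{Learning under covariate shift}
The exponent $3/8$ comes from \citet{cortes10}. \citet{cortes19} obtain $\sqrt{d/n}$ up to logarithms for weights with a finite second moment. \citet{leema} bound the excess risk of a doubly robust learner using the Rademacher complexity of a well-specified class, and \citet{ma} give optimal rates for well-specified kernel regression. The uniform bounds of \citet{gretton} for kernel mean matching have no dimension term, but require the \emph{realized} loss $(x,y)\mapsto(y-f(x))^2$ to lie in an RKHS ball. Comparing $y=1$ with $y=-1$ shows that this places $\cH$ itself in such a ball. Each of these results therefore limits the capacity of $\cH$.

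\paragraph{Balancing weights}
Choosing weights to trade worst-case imbalance against variance is well established \citep{gretton,kallus,hirshberg,bruns}. For a single linear functional, optimality results without overlap are given by \citet{armstrong} and \citet{mou}. We estimate one functional for each hypothesis, uniformly, and this brings in the $\ell_{4/3}$ norm of the weights alongside the usual $\ell_2$ norm.

\paragraph{Learning with two classes}
The work closest in spirit is that of \citet{hpr} and \citet{hupeale}. They show that estimating a regression function from one class, against test functions from another, depends on how the classes interact. It can be feasible when both classes are large and empirical risk minimization fails. That insight is theirs. Their results concern a single distribution and are stated through metric entropies and mutual shattering dimensions. We use a different, linear construction, which handles arbitrary weights and loses no logarithms.

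\paragraph{Linear minimax estimation}
Our construction borrows the least favorable covariance from linear minimax theory \citep{dlm,jn}, and the use of a logarithmic potential from optimal design \citep{kw}. Separating two families of vectors by a diagonal rescaling is familiar from factorization theorems of Grothendieck type \citep{pisier}.

\section{Generalization bounds for arbitrary hypothesis classes}\label{sec:theory}

We arrive at the main bound in four steps.
\begin{enumerate}
\item We show that Assumption~\ref{asmp:loss} constrains products of hypotheses and regression functions.
\item We use this to construct one linear smoother that is accurate against all hypotheses.
\item We bound its error for kernel and other loss classes.
\item We correct the empirical risk with the smoothed outcomes and bound its deviation.
\end{enumerate}
In the first three steps the design is fixed, and a function is identified with its vector of values at $(x_i)_{i\in I}$. For a bounded set $V\subset\bbR^I$, let $\cC(V)$ be the closed convex hull of $\{zz^\top:z\in V\}$. It is compact.

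\subsection{Products of hypotheses and regression functions}

Call a conditional law of $Y(t)\in[-1,1]$ given $X$ \emph{compatible} if it satisfies Assumption~\ref{asmp:loss}. The set of compatible laws is determined by $\cH$ and $\cL$, and contains the true law. Before seeing the data, fix any $f^\circ\in\cH$ and any compatible law, with regression function $\mu^\circ$. Define
$$
\cU=\{(f-f^\circ)/2:f\in\cH\},\qquad
\Theta=\{\mu'-\mu^\circ:\mu'\text{ the regression function of a compatible law}\}~.
$$
Both sets are known. Moreover $\cU\subset[-1,1]^I$, $\Theta\subset[-2,2]^I$ and $\mu-\mu^\circ\in\Theta$.

\begin{mdframed}
\begin{thmlem}\label{lem:product}
For every $g\in\cU$ and $C\in\cC(\Theta)$ there is $Q\in\cC(\cL)$ such that $\diag(g)\,C\diag(g)\preceq Q$.
\end{thmlem}
\end{mdframed}
\begin{proof}
Let $g=(f-f^\circ)/2$ and $\theta=\mu'-\mu^\circ$, and denote the losses under the two laws by $\ell'$ and $\ell^\circ$. Expanding the square gives $\ell'_f-\ell'_{f^\circ}=f^2-(f^\circ)^2-4g\mu'$, and likewise for $\ell^\circ$. Hence
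$$
g\theta=\tfrac14\big(-\ell'_f+\ell'_{f^\circ}+\ell^\circ_f-\ell^\circ_{f^\circ}\big)~.
$$
This is a signed average of four elements $\ell^1,\dots,\ell^4$ of $\cL$. By convexity of the square, $(g\theta)(g\theta)^\top\preceq\frac14\sum_j\ell^j(\ell^j)^\top$, which is the claim for $C=\theta\theta^\top$. The claim passes to convex combinations, and to their limits by compactness of $\cC(\cL)$.
\end{proof}

\subsection{A single smoother for all hypotheses}

Lemma~\ref{lem:product} does not make either $\cU$ or $\Theta$ small. In particular, $\mu$ need not be smooth or estimable in $L_2$. Nevertheless, it can be estimated against all of $\cU$, at a cost that depends only on $\cL$.

\begin{mdframed}
\begin{thmdef}[Denoising complexity]
For $a,u\in\bbR^I_+$, let
\begin{align*}
\Lambda(a)&=\sup\Big\{\sum_ia_iG_{ii}\;:\;0\preceq G\preceq\Id,\ \ G\preceq Q\text{ for some }Q\in\cC(\cL)\Big\},\\
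\fD(u)&=\inf_a\Big(\Lambda(a)\sum_{i:u_i>0}u_i^2/a_i\Big)^{1/2},
\end{align*}
where the infimum is over $a\in\bbR_+^I$ with the same support as $u$.
\end{thmdef}
\end{mdframed}

To explain the name, let a random element of $\cL$ with second moment $Q$ be observed in unit white noise. The error of its best linear estimate has second moment $Q(\Id+Q)^{-1}$, which is one of the matrices $G$ above.

For a symmetric matrix $S$, we measure the bias and the noise of smoothing with $S$ by
$$
J_u(S)=\sup_{g\in\cU,\,\theta\in\Theta}\big|\langle ug,(\Id-S)\theta\rangle\big|+2\,\E_\sigma\sup_{g\in\cU}\big|\langle ug,S\sigma\rangle\big|~.
$$
This function is convex and continuous, and does not involve the outcomes. Let $S_u$ be a minimizer over the compact set $\{0\preceq S\preceq\Id\}$.

\begin{mdframed}
\begin{thmlem}\label{lem:smoother}
For every $u\in\bbR_+^I$, we have $J_u(S_u)\le\sqrt5\,\fD(u)$.
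\end{thmlem}
\end{mdframed}
\begin{proof}
Fix $\kappa>0$ and a vector $a\geq0$ with the same support as $u$. Let $b_i=u_i^2/a_i$ on this support and $b_i=0$ elsewhere. For $C\succeq0$, put $\Sigma(C)=\Id-(\Id+C)^{-1}$. Choose $C$ to maximize the continuous function
$$
\Psi(C)=\sum_ib_i\log\big(\Sigma(C)_{ii}+\kappa\big)
$$
over $\cC(\Theta)$, and set $S=\Sigma(C)$ and $\rho_i=S_{ii}+\kappa$. The map $\Sigma$ sends an eigenvalue $\lambda$ to $\lambda/(1+\lambda)$, so $0\preceq S\preceq\Id$ and $S\preceq C$.

\emph{The errors are small relative to $\rho$.} For $\theta\in\Theta$, the segment from $C$ to $\theta\theta^\top$ stays in $\cC(\Theta)$. The derivative of $\Sigma$ at $C$ along this segment is
$$
(\Id+C)^{-1}(\theta\theta^\top-C)(\Id+C)^{-1}=(\Id-S)\theta\theta^\top(\Id-S)-(S-S^2)~.
$$
The corresponding derivative of $\Psi$ is at most zero. Thus, for every $\theta\in\Theta$,
\begin{equation}\label{eq:bias}
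\sum_i\frac{b_i}{\rho_i}\big((\Id-S)\theta\big)_i^2\le\sum_i\frac{b_i}{\rho_i}(S-S^2)_{ii}=:m_1~.
\end{equation}
For the noise,
\begin{equation}\label{eq:noise}
\E_\sigma\sum_i\frac{b_i}{\rho_i}(S\sigma)_i^2=\sum_i\frac{b_i}{\rho_i}(S^2)_{ii}=:m_2~.
\end{equation}
Since $S_{ii}\le\rho_i$, we have $m_1+m_2\le\sum_ib_i$.

\emph{Every hypothesis is small where $\rho$ is large.} For $g\in\cU$, let $G=\diag(g)S\diag(g)$. Then $0\preceq G\preceq\Id$. By $S\preceq C$ and Lemma~\ref{lem:product}, also $G\preceq Q$ for some $Q\in\cC(\cL)$. Therefore
\begin{equation}\label{eq:hyp}
\sum_ia_ig_i^2\rho_i\le\Lambda(a)+\kappa\|a\|_1\qquad\text{for all }g\in\cU~.
\end{equation}

For any vector $z$, the Cauchy--Schwarz inequality and \eqref{eq:hyp} give
$$
\sup_{g\in\cU}|\langle ug,z\rangle|\le\big(\Lambda(a)+\kappa\|a\|_1\big)^{1/2}\Big(\sum_i\frac{b_i}{\rho_i}z_i^2\Big)^{1/2}.
$$
Apply this to $z=(\Id-S)\theta$ and to $z=S\sigma$. By \eqref{eq:bias}, \eqref{eq:noise} and Jensen's inequality,
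$$
J_u(S_u)\le J_u(S)\le\big(\Lambda(a)+\kappa\|a\|_1\big)^{1/2}\big(\sqrt{m_1}+2\sqrt{m_2}\big)
\le\Big(5\big(\Lambda(a)+\kappa\|a\|_1\big)\sum_ib_i\Big)^{1/2}.
$$
Let $\kappa\downarrow0$ and take the infimum over $a$.
\end{proof}

\subsection{Bounds on the denoising complexity}

The next lemma evaluates $\fD$. It allows an approximation error, which we will need for learned representations.

\begin{mdframed}
\begin{thmlem}\label{lem:complexity}
Let $\varepsilon\ge0$, $B>0$ and $u\in\bbR_+^I$.
\begin{enumerate}
\item[(a)] If every $\ell\in\cL$ is uniformly within $\varepsilon$ of a function $\psi$ with $\|\psi\|_k\le B$, then
$$\fD(u)\le2\sqrt B\,\|u\|_{4/3}+2\varepsilon\|u\|_1~.$$
\item[(b)] If every $\ell\in\cL$ is uniformly within $\varepsilon$ of a fixed linear space $V$ of dimension $m$, then
$$\fD(u)\le\sqrt{2m}\,\|u\|_2+\sqrt2\,\varepsilon\|u\|_1~.$$
\end{enumerate}
\end{thmlem}
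\end{mdframed}
\begin{proof}
The case $u=0$ is trivial. Passing to principal submatrices, we may assume that all coordinates of $u$ and $a$ are positive. By taking a limit, we may assume $\varepsilon>0$. Let $A=\diag(a)$, and let $G,Q$ be as in the definition of $\Lambda(a)$.

(a) Let $K$ be the Gram matrix, and write $\ell=\psi+r$ with $\|r\|_\infty\le\varepsilon$. By Cauchy--Schwarz, $\psi\psi^\top\preceq B^2K$ and $rr^\top\preceq(r^\top Ar)A^{-1}\preceq\varepsilon^2\|a\|_1A^{-1}$. Hence
$$
\ell\ell^\top\preceq M:=2B^2K+2\varepsilon^2\|a\|_1A^{-1},
$$
that is, $\ell^\top M^{-1}\ell\le1$. It follows that $\tr(M^{-1}G)\le\tr(M^{-1}Q)\le1$, and so
$$
\tr(AG)=\tr(AMM^{-1}G)\le2B^2\tr(AKM^{-1}G)+2\varepsilon^2\|a\|_1~.
$$
Let $e_i$ be the coordinate vectors. As $\|K^{1/2}e_i\|_2\le1$, we have $(KM^{-1}G)_{ii}\le\|K^{1/2}M^{-1}Ge_i\|_2$, and therefore $\tr(AKM^{-1}G)\le\|a\|_2\,\|K^{1/2}M^{-1}G\|_F$. Using $2B^2K\preceq M$ and $G^2\preceq G$,
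$$
\|K^{1/2}M^{-1}G\|_F^2=\tr(GM^{-1}KM^{-1}G)\le\frac{\tr(M^{-1}G^2)}{2B^2}\le\frac1{2B^2}~.
$$
We conclude that $\Lambda(a)\le\sqrt2\,B\|a\|_2+2\varepsilon^2\|a\|_1$. Now take $a_i=\min\{u_i^{2/3}\sum_ju_j^{4/3},\ u_i\|u\|_1\}$. Then $\sum_iu_i^2/a_i\le2$, $\|a\|_2\le\|u\|_{4/3}^2$ and $\|a\|_1\le\|u\|_1^2$. Thus $\fD(u)^2\le2\sqrt2\,B\|u\|_{4/3}^2+4\varepsilon^2\|u\|_1^2$.

(b) Let $\Pi$ be the orthogonal projection onto $A^{1/2}V$. For $\ell\in\cL$ we have $\|(\Id-\Pi)A^{1/2}\ell\|_2^2\le\varepsilon^2\|a\|_1$. Using $G\preceq\Id$ on the range of $\Pi$ and $G\preceq Q$ on its complement,
$$
\tr(AG)\le\tr(\Pi A)+\tr\big((\Id-\Pi)A^{1/2}QA^{1/2}\big)\le m\|a\|_\infty+\varepsilon^2\|a\|_1~.
$$
Take $a_i=\min\{1,\ u_i\|u\|_1/\|u\|_2^2\}$. Then $\sum_iu_i^2/a_i\le2\|u\|_2^2$ and $\|a\|_1\le\|u\|_1^2/\|u\|_2^2$. Thus $\fD(u)^2\le2m\|u\|_2^2+2\varepsilon^2\|u\|_1^2$.
\end{proof}

\subsection{Finite-sample bounds for the corrected risk}

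Split the weights as $w=u+v$ with $u,v\in\bbR_+^I$. The part $u$ will use smoothed outcomes and the part $v$ raw ones. With $y=(y_i)_{i\in I}$, define $\hat\mu=\mu^\circ+S_u(y-\mu^\circ)$ and the \emph{corrected risk}
\begin{equation}\label{eq:corrected}
\tR(f)=\hat R^w(f)+2\sum_{i\in I}u_i\big(f(x_i)-f^\circ(x_i)\big)(y_i-\hat\mu_i)~.
\end{equation}
The added term removes whatever $f$ gains by aligning with the residuals $y-\hat\mu$. It vanishes if $u=0$.

The raw part is controlled by the Rademacher complexity $\fR(v)=\E_\sigma\sup_{g\in\cU}|\langle vg,\sigma\rangle|$. We recall three standard facts.

First, a $[0,1]$-valued class of pseudo-dimension at most $d\geq1$ has $L_1$ covering numbers at most $e(d+1)(2e/r)^d$ at scale $r\le 1$, under any probability measure \citep{haussler}. Dudley's entropy integral, for the measure with masses proportional to $v_i^2$, then gives
\begin{equation}\label{eq:dudley}
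\fR(v)\le c\sqrt d\,\|v\|_2\qquad\text{if }\pdim(\cH)\le d~.
\end{equation}
Second, $\E\,\mmd_k(p,\hp)\le n^{-1/2}$, and by the bounded differences inequality,
\begin{equation}\label{eq:mmd}
\mmd_k(p,\hp)\le\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n\qquad\text{with probability at least }1-\delta~.
\end{equation}
Third, a convex function of independent $[0,1]$-valued variables that is $1$-Lipschitz in the Euclidean norm exceeds its mean by more than $s$ with probability at most $e^{-s^2/2}$ \citep[Theorem~6.10]{blm}.

Our main result follows.

\begin{mdframed}
\begin{thmthm}\label{thm:main}
Let Assumptions~\ref{asmp:ign} and~\ref{asmp:loss} hold, with no other condition on $\cH$. Let $u,v\in\bbR_+^I$ be any functions of the design and let $w=u+v$. With probability at least $1-\delta$, conditionally on the design,
\begin{equation}\label{eq:main}
\sup_{f\in\cH}|R(f)-\tR(f)|\le\ipm_\cL(p,\hp^w)+9\,\fD(u)+8\,\fR(v)+19\,\|w\|_2\sqrt{\log(4/\delta)}~.
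\end{equation}
The conditional expectation of the left-hand side satisfies the same bound with the last term replaced by $2\|w\|_2$.

In particular, if $\cL=\cL_{k,B}$ and $\pdim(\cH)\le d\in\{1,2,\dots,\infty\}$, then with probability at least $1-2\delta$, for all $f\in\cH$,
\begin{align}\label{eq:main_kernel}
|R(f)-\tR(f)|\le{}&B\cdot\mmd_k(\hp,\hp^w)+18\sqrt B\,\|u\|_{4/3}+c\sqrt d\,\|v\|_2\nonumber\\
&+19\,\|w\|_2\sqrt{\log(4/\delta)}+B\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}~,
\end{align}
where the term in $d$ is absent if $v=0$.
\end{thmthm}
\end{mdframed}
\begin{proof}
Condition on the design. By ignorability, the $y_i$, $i\in I$, are independent, and $y_i$ has the law of $Y(t)$ given $X=x_i$. Write $S=S_u$, $\theta=\mu-\mu^\circ\in\Theta$, $\xi=y-\mu$ and $\zeta_i=(y_i-f^\circ(x_i))^2-\ell_{f^\circ}(x_i)$. For $g=(f-f^\circ)/2$,
$$
(y_i-f(x_i))^2-\ell_f(x_i)=\zeta_i-4g_i\xi_i,\qquad y-\hat\mu=(\Id-S)(\theta+\xi)~.
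$$
Substituting in \eqref{eq:corrected},
\begin{equation}\label{eq:decomp}
\tR(f)-\int\ell_f\,d\hp^w=\langle w,\zeta\rangle+4\langle ug,(\Id-S)\theta\rangle-4\langle vg+S(ug),\xi\rangle~.
\end{equation}

Let $Z(\xi)=\sup_{g\in\cU}|\langle vg+S(ug),\xi\rangle|$, a convex function. Each $\xi_i$ is centered and lies in $[-2,2]$. Bounding $Z$ by its chord, one coordinate at a time, gives $\E Z(\xi)\le\E Z(2\sigma)$. By Lemma~\ref{lem:smoother} and $4\sqrt5<9$,
$$
4\sup_{g\in\cU}|\langle ug,(\Id-S)\theta\rangle|+4\,\E Z(\xi)\le4J_u(S)+8\,\fR(v)\le9\,\fD(u)+8\,\fR(v)~.
$$
Since $0\preceq S\preceq\Id$, the Lipschitz constant of $Z$ is at most $\|u\|_2+\|v\|_2\le\sqrt2\|w\|_2$. Each $\xi_i$ ranges over an interval of length $2$. Convex concentration therefore gives $Z\le\E Z+4\|w\|_2\sqrt{\log(2/\delta)}$ with probability at least $1-\delta/2$.

Each $\zeta_i$ is centered and ranges over an interval of length $4$. Thus $\E|\langle w,\zeta\rangle|\le2\|w\|_2$, and by Hoeffding's inequality, $|\langle w,\zeta\rangle|\le\|w\|_2\sqrt{8\log(4/\delta)}$ with probability at least $1-\delta/2$.

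Finally, $|R(f)-\int\ell_f\,d\hp^w|\le\ipm_\cL(p,\hp^w)$ because $\ell_f\in\cL$. As $16+\sqrt8<19$, this proves \eqref{eq:main} and its version in expectation. The bound \eqref{eq:main_kernel} follows from the triangle inequality for the IPM, Lemma~\ref{lem:complexity}(a), \eqref{eq:dudley} and \eqref{eq:mmd}.
\end{proof}

Taking the better of $u=w$ and $v=w$ gives \eqref{eq:new}.

\begin{thmrem}[Comparison with the earlier bound]
For a weighting function $\omega$, let $w_i=(\hat\pi+(1-\hat\pi)\omega(x_i))/|I|$ with $\hat\pi=|I|/n$. Then $\hat R^w$ and $B\cdot\mmd_k(\hp,\hp^w)$ are the first two terms in Theorem~1 of \citet{jsks}, with $\hat\pi$ in place of $\Pr(T=t)$. For $u=0$, \eqref{eq:main_kernel} is a two-sided form of that theorem, with rate $\sqrt{d/n}$ and without $\sigma_Y^2$. In this case only the last paragraph of the proof uses Assumption~\ref{asmp:loss}, so the bound holds for those $f$ with $\ell_f\in\cL$ even if other hypotheses violate it. Our variance factor uses the range of the loss, where theirs uses its weighted second moment.
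\end{thmrem}

\paragraph{The correction is necessary.}
Let $X$ be uniform on $[0,1]$ and let $Y(t)$ be an independent fair sign. Let $\cH$ consist of the zero function and all $\pm1$-valued step functions with rational breakpoints. Every loss is constant, equal to $1$ or $2$, so Assumption~\ref{asmp:loss} holds with $k\equiv1$ and $B=2$. For any weights summing to one, the MMD is zero. Yet some $f$ has $\hat R^w(f)=0$ and $R(f)=2$, and minimizing $\hat R^w$ incurs excess risk $1$ at every sample size.

\paragraph{Rates for particular loss classes.}
Let $u=w$ sum to one, and let $n_w=\|w\|_2^{-2}$ be the effective sample size. For every kernel, $\|w\|_{4/3}\le n_w^{-1/4}$ by H\"older's inequality. Lemma~\ref{lem:complexity}(b) covers two other cases on $\cX=[0,1]^D$, with constants depending on $B$, $D$ and the bandwidth. For the Gaussian kernel, truncating the Taylor series of the feature map at degree $O(\log n)$ gives $\varepsilon\le1/n$ with $m=O(\log^Dn)$. Hence
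$$
\fD(w)=O\big((\log n)^{D/2}\,n_w^{-1/2}\big)~,
$$
which improves the exponent in \eqref{eq:old} and removes $d$ at the same time. For $B$-Lipschitz losses, where the IPM is bounded by $B$ times the Wasserstein distance, piecewise constant functions give $\varepsilon=O(m^{-1/D})$ and so $\fD(w)=O(n_w^{-1/(D+2)})$. This exponent is optimal (Remark~\ref{rem:lip}).

\section{Generalization bounds for learned representations}

We now consider hypotheses $f=h\circ\Phi$, where the representation $\Phi:\cX\to\cZ$ belongs to a family $\cE$ and $k$ is a kernel on $\cZ$. Theorem~2 of \citet{jsks} requires $\Phi$ to be twice differentiable and invertible, and pays for the pseudo-dimension of the composed class. We ask only that the loss be nearly a function of the representation, and we pay nothing for the output functions $h$.

Say that $\Phi_1,\dots,\Phi_N$ form an \emph{$r$-cover} of $\cE$ if for each $\Phi\in\cE$ there is $j$ with $\sup_x\|k(\Phi(x),\cdot)-k(\Phi_j(x),\cdot)\|_k\le r$. Let $\cH_j$ be the set of hypotheses whose representation is covered by $\Phi_j$, which we may take to be nonempty. Write $q_\Phi$ for the image of a measure $q$ under $\Phi$.

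\begin{mdframed}
\begin{thmthm}\label{thm:rep}
Assume ignorability. Suppose that for each $f=h\circ\Phi\in\cH$ there is $\psi$ with $\|\psi\|_k\le B$ and $\|\ell_f-\psi\circ\Phi\|_\infty\le\varepsilon$. Fix an $r$-cover $\Phi_1,\dots,\Phi_N$ of $\cE$, and for each $j$ let $w^j\in\bbR_+^I$ be a function of the design that sums to one. Then there are corrected risks $\tR_j$ of the form \eqref{eq:corrected} such that, with probability at least $1-2\delta$, for all $j$ and all $f\in\cH_j$,
\begin{align*}
|R(f)-\tR_j(f)|\le{}&B\cdot\mmd_k\big(\hp_{\Phi_j},\hp^{w^j}_{\Phi_j}\big)+18\sqrt B\,\|w^j\|_{4/3}+22(\varepsilon+Br)\\
&+19\,\|w^j\|_2\sqrt{\log(4N/\delta)}+B\,\frac{1+\sqrt{2\log(N/\delta)}}{\sqrt n}~.
\end{align*}
\end{thmthm}
\end{mdframed}
\begin{proof}
Put $\varepsilon'=\varepsilon+Br$. Let $\cL_j$ consist of the $[0,4]$-valued functions uniformly within $\varepsilon'$ of some $\psi\circ\Phi_j$ with $\|\psi\|_k\le B$. By the reproducing property, $(\cH_j,\cL_j)$ satisfies Assumption~\ref{asmp:loss}. Let $\tR_j$ be its corrected risk with $u=w^j$ and $v=0$.

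The function $\psi\circ\Phi_j$ has norm at most $B$ for the kernel $k(\Phi_j(\cdot),\Phi_j(\cdot))$. Lemma~\ref{lem:complexity}(a) thus gives $9\,\fD(w^j)\le18\sqrt B\|w^j\|_{4/3}+18\varepsilon'$. Moreover,
$$
\ipm_{\cL_j}(p,\hp^{w^j})\le B\cdot\mmd_k\big(p_{\Phi_j},\hp_{\Phi_j}\big)+B\cdot\mmd_k\big(\hp_{\Phi_j},\hp^{w^j}_{\Phi_j}\big)+4\varepsilon'~.
$$
Apply \eqref{eq:main} and \eqref{eq:mmd} at level $\delta/N$ and take a union bound.
\end{proof}

\paragraph{Invertibility and the cost of learning $\Phi$.}
For a single invertible $\Phi$, take $N=1$, $r=\varepsilon=0$ and $\psi=\ell_f\circ\Phi^{-1}$. Our assumption is then the RKHS assumption of \citet{jsks}, for all hypotheses, with $B$ equal to their $C_\Phi$. If $\cE$ has $P$ bounded parameters and $k(\Phi(x),\cdot)$ is Lipschitz in them uniformly in $x$, then $r=1/n$ gives $\log N=O(P\log n)$. The index $j$ may be selected after seeing the outcomes.

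\section{Estimation}

We return to $\cL=\cL_{k,B}$, and show that choosing the weights to minimize our bound is optimal.

\subsection{A learning objective and its rate}

The estimator has two stages. First, choose $u,v\in\bbR_+^I$ to minimize the convex objective
\begin{equation}\label{eq:objective}
\cO(u,v)=\underbrace{\ipm_\cL(\hp,\hp^{u+v})}_{\text{Imbalance}}\;+\;\underbrace{\sqrt B\,\|u\|_{4/3}}_{\text{Smoothed outcomes}}\;+\;\underbrace{\sqrt d\,\|v\|_2}_{\text{Raw outcomes}},
\end{equation}
with $v=0$ if $d=\infty$. Second, let $\hat f\in\cH$ minimize the resulting corrected risk $\tR$ to within $1/n$. Neither stage uses $p$ or $\eta$. Recall $\Delta_n(\eta)$ from \eqref{eq:rate}.

\begin{mdframed}
\begin{thmthm}\label{thm:upper}
Let Assumptions~\ref{asmp:ign} and~\ref{asmp:loss} hold with $\cL=\cL_{k,B}$, and let $\pdim(\cH)\le d$, where $1\le B^2\le d\le\infty$. For every $p$, $\eta$ and $n$,
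$$
\E\sup_{f\in\cH}|R(f)-\tR(f)|\le c\,\Delta_n(\eta)\qquad\text{and}\qquad\E R(\hat f)-\inf_{f\in\cH}R(f)\le c\,\Delta_n(\eta)~.
$$
\end{thmthm}
\end{mdframed}
The proof is in Appendix~\ref{app:upper}.

\begin{thmcol}
Suppose that the conditions of Theorem~\ref{thm:upper} hold for both treatments. Let $\eta_t(x)=\Pr(T=t\mid X=x)$, and let $\hat f_0,\hat f_1$ be the two estimators. Then $\hat\tau=\hat f_1-\hat f_0$ satisfies
$$
\E\|\hat\tau-\tau\|_{L_2(p)}^2\le\sum_{t\in\{0,1\}}\Big(2\inf_{f\in\cH}\|f-\mu_t\|^2_{L_2(p)}+c\,\Delta_n(\eta_t)\Big)~.
$$
\end{thmcol}
\begin{proof}
We have $\|\hat\tau-\tau\|^2\le2\sum_t\|\hat f_t-\mu_t\|^2$ in $L_2(p)$. For each treatment, $R(f)-\|f-\mu_t\|^2$ does not depend on $f$.
\end{proof}

\subsection{A matching lower bound}

The next result holds for each given propensity score, even if the learner knows it.

\begin{mdframed}
\begin{thmthm}\label{thm:lower}
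Let $p$ be atomless and $\eta:\cX\to[0,1]$ measurable. Let $n\ge1$, $B\ge5$ and $d\in\{1,2,\dots,\infty\}$. There are a kernel $k$, a finite class $\cH$ with $\pdim(\cH)\le d$, and finitely many distributions with this $p$ and $\eta$, all satisfying Assumptions~\ref{asmp:ign} and~\ref{asmp:loss} with $\cL_{k,B}$, such that the following hold.
\begin{enumerate}
\item[(a)] Every estimator $\hat f$ with values in $\cH$ has $\E R(\hat f)-\min_\cH R\ge\Delta_n(\eta)/4$ under one of the distributions.
\item[(b)] Every estimator $\hat R$ of the risks has $\E\max_\cH|\hat R-R|\ge\Delta_n(\eta)/8$ under one of them.
\item[(c)] Let $U:\cH\to\bbR$ be a data-dependent bound such that $U\ge R$ on $\cH$ with probability at least $0.9$ under each distribution. Then $\min_\cH U\ge\min_\cH R+\Delta_n(\eta)/8$ with probability at least $0.1$ under one of them.
\end{enumerate}
\end{thmthm}
\end{mdframed}
The proof is in Appendix~\ref{app:lower}. For $d\ge B^2\ge25$ the two theorems match up to absolute constants. For $d<B^2$, Theorem~\ref{thm:upper} applies with $\lceil B^2\rceil$ in place of $d$. Rescaling $\gamma$ in \eqref{eq:rate} shows that this costs a factor of at most $2B/\sqrt d$.

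\paragraph{How much overlap is needed.}
H\"older's inequality, applied in \eqref{eq:rate}, gives for every $s\ge0$
\begin{equation}\label{eq:holder}
\Delta_n(\eta)\le\Pr(\eta\le s)+\min\bigg\{\Big(\frac dn\,\E[\eta^{-1}1_{\eta>s}]\Big)^{1/2},\ \Big(\frac{B^2}n\Big)^{1/4}\E[\eta^{-1/3}1_{\eta>s}]^{3/4}\bigg\}~.
\end{equation}
For the reverse direction, take $\gamma$ to be the largest feasible multiple of $(\eta+s)^{-1}$ if $d<\infty$, or of $(\eta+s)^{-1/3}$ if $d=\infty$. Letting $n\to\infty$ and then $s\downarrow0$ shows that, for fixed $B$ and $d$,
$$
n^{1/2}\Delta_n\to\big(d\,\E[\eta^{-1}]\big)^{1/2}\quad(d<\infty),\qquad
n^{1/4}\Delta_n\to\sqrt B\;\E[\eta^{-1/3}]^{3/4}\quad(d=\infty),
$$
where the limits may be infinite. Theorem~3 of \citet{jsks} gives excess risk $O_p(n^{-3/8})$ for finite $d$, under a weak overlap condition that implies $\E[\eta^{-2}]<\infty$. We obtain $n^{-1/2}$ exactly when $\E[\eta^{-1}]<\infty$. With no capacity assumption, we obtain $n^{-1/4}$ exactly when $\E[\eta^{-1/3}]<\infty$.

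\paragraph{Randomized trials and lack of overlap.}
For constant $\eta$, Jensen's inequality shows that a constant $\gamma$ is optimal, so
$$
\Delta_n=\min\Big\{1,\ \big(d/(n\eta)\big)^{1/2},\ \big(B^2/(n\eta)\big)^{1/4}\Big\}~.
$$
Capacity thus stops mattering once $d$ exceeds $B\sqrt{n\eta}$. For general $\eta$, \eqref{eq:holder} and the choice $\gamma=1_{\eta=0}$ show that $\Delta_n\to\Pr(\eta=0)$.

\section{Discussion}

An assumption that lets losses be transferred between treatment groups also makes them uniformly estimable. The capacity term in the bound of \citet{jsks} can be replaced by a quantity that depends only on the loss class, the design and the weights. For kernel classes this quantity is at most a multiple of the $\ell_{4/3}$ norm of the weights, and penalizing that norm alongside the $\ell_2$ norm gives the minimax rate for every propensity score.

The results have several limits. They are statistical: the smoother solves a convex problem, but evaluating its objective requires optimizing over $\cH$ and over compatible laws, and we claim no efficient algorithm. The weights may depend on the design but not on the outcomes, apart from the selection in Theorem~\ref{thm:rep}. The lower bound is a worst case over kernels and classes. A particular smooth kernel can permit faster rates, and extrapolation where overlap fails, both of which Theorem~\ref{thm:main} reflects. Finally, part (a) of the lower bound concerns predictors chosen from $\cH$. Predictors outside the class may do better, and we leave their optimal excess risk open.

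\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\Delta=\Delta_n(\eta)$. The constant $\gamma=\min\{1,B/\sqrt n\}$ is feasible in \eqref{eq:rate}, because $B^2\le d$. Hence
\begin{equation}\label{eq:floor}
\Delta\ge1/n\qquad\text{and}\qquad\E\,\ipm_\cL(p,\hp)\le\min\{4,B/\sqrt n\}\le4\Delta~.
\end{equation}
Let $(u,v)$ minimize \eqref{eq:objective}. It is a function of the design, and $\|u+v\|_2\le\|u\|_{4/3}+\|v\|_2$. Theorem~\ref{thm:main} in expectation, Lemma~\ref{lem:complexity}(a) and \eqref{eq:dudley} give
$$
\E\sup_{f\in\cH}|R(f)-\tR(f)|\le4\Delta+c\,\E\,\cO(u,v)~.
$$
Also, $R(\hat f)-\inf_\cH R\le2\sup_\cH|R-\tR|+1/n$. It therefore suffices to find comparison weights $u^*,v^*$, which may depend on $\eta$, with $\E\,\cO(u^*,v^*)\le13\Delta$.

\paragraph{Step 1: the comparison weights.}
Problem \eqref{eq:rate} maximizes a linear functional over the convex set $\{0\le\gamma\le1\}$, subject to two convex constraints that hold strictly at $\gamma=0$. By Lagrange duality under Slater's condition \citep[Section~8.3]{luenberger}, there are $\alpha,\beta\ge0$ with
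$$
\Delta=\sup_{0\le\gamma\le1}\E\Big[\gamma-\frac\alpha2\eta\gamma^2-\frac\beta4\eta\gamma^4\Big]+\frac{\alpha d}{2n}+\frac{\beta B^2}{4n}~.
$$
If $d=\infty$, set $\alpha=0$ and omit all terms in $d$. The supremum is attained pointwise: let $\gamma(x)$ be the largest $z\in[0,1]$ with $\eta(x)(\alpha z+\beta z^3)\le1$. The function $q=1-\eta(\alpha\gamma+\beta\gamma^3)$ is nonnegative and vanishes wherever $\gamma<1$. Hence $\gamma=q+\alpha\eta\gamma^2+\beta\eta\gamma^4$. With $M_j=\E[\eta\gamma^j]$, the weighted arithmetic--geometric mean inequality gives
\begin{align}
\Delta&=\E q+\alpha\Big(\frac{M_2}2+\frac d{2n}\Big)+\beta\Big(\frac{3M_4}4+\frac{B^2}{4n}\Big)\nonumber\\
&\ge\E q+\alpha\sqrt{dM_2/n}+\beta M_4^{3/4}(B^2/n)^{1/4}~.\label{eq:dual}
\end{align}
For $i\in I$, let $u_i^*=\beta\gamma(x_i)^3/n$ and $v_i^*=\alpha\gamma(x_i)/n$, and put $w^*=u^*+v^*$. By Jensen's inequality, $\E\|u^*\|_{4/3}\le\beta M_4^{3/4}n^{-1/4}$ and $\E\|v^*\|_2\le\alpha\sqrt{M_2/n}$. By \eqref{eq:dual},
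\begin{equation}\label{eq:budget}
\E q+\sqrt B\;\E\|u^*\|_{4/3}+\sqrt d\;\E\|v^*\|_2\le\Delta~.
\end{equation}

\paragraph{Step 2: their imbalance.}
For $z\in\bbR_+^I$, let $W(z)=\E_\sigma\sup_{\ell\in\cL}|\sum_{i\in I}\sigma_iz_i\ell(x_i)|$. This function is subadditive. It satisfies $W(z)\le4\|z\|_1$ by boundedness of the losses, and $W(z)\le B\|z\|_2$ by the RKHS bound. Separating the coordinates of $z$ that exceed a level $\lambda$ from the rest,
$$
W(z)\le\inf_{\lambda>0}\Big\{4\lambda^{-1/3}\sum_iz_i^{4/3}+B\lambda^{1/3}\Big(\sum_iz_i^{4/3}\Big)^{1/2}\Big\}=4\sqrt B\,\|z\|_{4/3}~.
$$
The measure $\hp^{w^*}$ is a sum of $n$ independent terms, one for each unit, and its mean has density $1-q$ with respect to $p$. By symmetrization, $B\le\sqrt d$ and \eqref{eq:budget},
$$
\E\,\ipm_\cL(p,\hp^{w^*})\le4\,\E q+2\,\E W(w^*)\le4\,\E q+8\sqrt B\;\E\|u^*\|_{4/3}+2B\,\E\|v^*\|_2\le8\Delta~.
$$
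Together with \eqref{eq:floor} and \eqref{eq:budget}, this gives $\E\,\cO(u^*,v^*)\le(4+8+1)\Delta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Assouad's method \citep[Chapter~2]{tsybakov}. Write $\Delta=\Delta_n(\eta)$, which is positive, and choose $\gamma$ feasible in \eqref{eq:rate} with $\E\gamma\ge3\Delta/4$.

\paragraph{Step 1: cells of equal information.}
The measure $\nu(A)=n\,\E[\eta\gamma^21_A]$ is finite and atomless, with $\nu(\cX)\le d$ and $\int\gamma^2d\nu\le B^2$. Let $N=\max\{1,\lceil\nu(\cX)\rceil\}$, so that $N\le d$. Order $\cX$ by decreasing $\gamma$ and cut it at the integer quantiles of $\nu$, using atomlessness to divide level sets. This gives a partition $A_1,\dots,A_N$ with $\nu(A_N)\le1$ and
$$
\nu(A_j)=1,\qquad\inf_{A_j}\gamma\ge\sup_{A_{j+1}}\gamma\qquad\text{for }j<N~.
$$
Let $\gamma_j=\sup_{A_j}\gamma$. These numbers are positive, since $\E\gamma>0$ and, if $N>1$, every cell has positive $\nu$-measure. For $j<N$ we have $\gamma_{j+1}^2\le\int_{A_j}\gamma^2d\nu$. Therefore
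\begin{equation}\label{eq:cells}
\sum_{j=1}^N\gamma_j^2\le1+B^2~.
\end{equation}

\paragraph{Step 2: the model.}
Let $\phi_j=\gamma1_{A_j}/\gamma_j$ and $k(x,x')=\frac12\big(1+\sum_j\phi_j(x)\phi_j(x')\big)$. Then $k(x,x)\le1$, and $\|z_0+\sum_{j\geq1}z_j\phi_j\|_k^2\le2\sum_{j\ge0}z_j^2$ for all real $z_j$. Let $\cH$ consist of the functions $f_s=\sum_js_j1_{A_j}$ for $s\in\{\pm1\}^N$, so that $\pdim(\cH)\le N\le d$.

For $\sigma\in\{\pm1\}^N$, let $Y(t)\in\{\pm1\}$ be independent of $T$ given $X$, with conditional mean $\gamma f_\sigma/4$. Set $Y(1-t)=0$. Under this distribution,
$$
\ell_{f_s}=2-\frac12\sum_js_j\sigma_j\gamma_j\phi_j~.
$$
By \eqref{eq:cells}, $\|\ell_{f_s}\|_k^2\le8+(1+B^2)/2\le B^2$, since $B\ge5$. Thus both assumptions hold. The best hypothesis is $f_\sigma$, and
\begin{equation}\label{eq:excess}
R(f_s)-R(f_\sigma)=\sum_{j:\,s_j\ne\sigma_j}\E[\gamma1_{A_j}]\in[0,\E\gamma]~.
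\end{equation}

\paragraph{Step 3: testing.}
For $0\le m\le1/4$, the Kullback--Leibler divergence between signs with means $m$ and $-m$ is
$$
m\log\frac{1+m}{1-m}\le\frac{2m^2}{1-m^2}\le\frac{32}{15}m^2~.
$$
Flipping $\sigma_j$ affects only units with $X\in A_j$ and $T=t$, for which $m=\gamma(X)/4$. The divergence between the two laws of the sample is therefore at most $\frac2{15}\nu(A_j)\le\frac2{15}$. By Pinsker's inequality, their total variation distance is at most $15^{-1/2}<1/3$. If $\sigma$ is uniformly distributed, any estimator thus gets $\sigma_j$ wrong with probability at least $1/3$. By \eqref{eq:excess}, the excess risk of any $\hat f\in\cH$ has mean at least $\E\gamma/3\ge\Delta/4$. This proves (a).

For (b), apply (a) to a minimizer of $\hat R$, whose excess risk is at most $2\max_\cH|\hat R-R|$.

For (c), let $\hat f$ minimize $U$. Under uniform $\sigma$, its excess risk lies in $[0,\E\gamma]$ and has mean at least $\E\gamma/3$. It is therefore at least $\E\gamma/6\ge\Delta/8$ with probability at least $1/5$, and the same holds for some fixed $\sigma$. For that $\sigma$, with probability at least $1/5-1/10$, we have $\min_\cH U=U(\hat f)\ge R(\hat f)\ge\min_\cH R+\Delta/8$. \qed

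\begin{thmrem}[Lipschitz losses]\label{rem:lip}
Step 3 uses only \eqref{eq:excess} and $\nu(A_j)\le1$. Let $p$ be uniform on $[0,1]^D$, let the $A_j$ be the cubes of side $1/r$ with $r=\lceil n^{1/(D+2)}\rceil$, and let $\gamma(x)$ be the distance from $x$ to the boundary of its cube. The losses $2-\gamma f_sf_\sigma/2$ are then $1$-Lipschitz, and $\nu(A_j)\le nr^{-D-2}\le1$. Since $\E\gamma$ is a multiple of $1/r$ depending only on $D$, the three lower bounds hold for Lipschitz losses at order $n^{-1/(D+2)}$, even in a randomized trial.
\end{thmrem}

\end{document}
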